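# A Semidefinite Characterization of the Depth Needed to Certify Norm-Controlled Self-Attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard dot-product self-attention can be certified against $\ell_2$ perturbations by constraining its weights and propagating the local sensitivity bound LoFAST from layer to layer. We ask how large a radius this method can certify on a given dataset when the weights are chosen optimally. We consider residual, mean-pooled transformers on $n$ tokens, with fixed bounds on the attention logits and value weights and with arbitrary Lipschitz tokenwise maps. For every finite labelled dataset of diameter $D$ we define a semidefinite program with parameter $T\ge1$ and value $R_T$. Some transformer with $O(T\log(D/R_T))$ attention layers is certified at radius $0.99R_T$. Conversely, no transformer with $L$ attention layers is certified above $1.01R_T$, where $T=O(L+1)$, whatever its width and number of heads. The converse holds once $n$ exceeds a constant, for radii above a constant multiple of $Dn^{-1/3}$. If the attention maps do not depend on the input, it holds for all radii. In this range the program determines the depth of certification dataset by dataset, up to a logarithmic factor and an arbitrarily small relative loss in radius.

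## 1. Introduction

Dot-product self-attention is not globally Lipschitz (Kim et al., 2021). Havens et al. (2024) showed that it can nevertheless be certified. Their bound, LoFAST, controls the change in a layer's output on a ball around the clean input. With normalized tokens and constrained weights, it gives non-vacuous certificates for vision transformers.

They also identified a trade-off: small weights reduce the sensitivity, but they reduce the prediction margin too. A sensitivity bound alone does not say where this trade-off lies. When a dataset is certified only at a small radius, the cause could be poor training, too few heads, too little depth, or the certificate itself. The question matters because certified transformers continue to trail convolutional networks (Hu et al., 2023; Brau et al., 2026).

We determine the trade-off for each individual dataset, in the norm-controlled model of Section 3. The optimization over all weights and widths reduces to one convex program with a single family of constraints. Our contributions are the following.

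- **A characterization.** The depth needed to certify radius $\epsilon$ is the least $T$ with $R_T\ge\epsilon$, up to a logarithmic factor and an arbitrarily small relative loss in radius (Theorem 1 and Corollary 1). The construction works for all radii. The converse needs $\epsilon\gtrsim Dn^{-1/3}$, unless the attention maps are independent of the input.
- **A complete lower-bound method.** To the same accuracy, every limitation of the model is witnessed by $n+1$ weighted graphs on the dataset (Lemma 4).
- **Design consequences.** In the same range, a single head with zero query weights simulates any norm-controlled transformer, with a logarithmic overhead in depth and a small loss in radius. To the same accuracy, the depth of residual attention is the square root of the number of rounds needed by pooling and broadcasting (Proposition 2).

We count attention layers and do not limit the size of the tokenwise maps. This makes the converse stronger, and it makes the construction an existence result.

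## 2. Related Work

**Sensitivity of Self-Attention.** Bounds for a given attention layer appear in Kim et al. (2021), Castin et al. (2024), Havens et al. (2024), Yudin et al. (2025) and Emadi (2026). Newhouse et al. (2025) enforce Lipschitz bounds during training and measure the cost in accuracy. These works do not determine the best certificate over all networks.

**Expressivity of Certified Networks.** Huster et al. (2018), Anil et al. (2019) and Leino (2023) study what Lipschitz certification can express. Zhang et al. (2022) prove impossibility results and depth lower bounds in the $\ell_\infty$ setting. The preprint arXiv:2612.49038 studies the depth that 1-Lipschitz feed-forward networks need for given decision boundaries. The closest result for transformers is the universal approximation theorem of Furuya et al. (2026), for attention that is 1-Lipschitz in the query and Wasserstein-Lipschitz in the context. We know of no earlier result that characterizes the depth of certified transformers for every dataset.

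**Adversary Bounds and Splitting Methods.** Our theorem is modelled on the characterization of quantum query complexity by a semidefinite program (Reichardt, 2011). We borrow several ideas:

- The lower bound tracks a progress measure, as in Ambainis (2002).
- Feeding in scaled copies of the input, and summing over the history of a computation, come from Belovs & Yolcu (2023) and Belovs et al. (2023).
- Rotating the mean of a register is the diffusion step of Grover (1996).
- The square-root acceleration parallels Szegedy (2004) and Peaceman–Rachford splitting (Lions & Mercier, 1979; Giselsson & Boyd, 2017).
- Graph Laplacians as obstructions to Hilbert embeddings appear in Linial et al. (1995).

The program itself, and its relation to nonlinear attention networks, are new to our knowledge.

## 3. Preliminaries and Problem Formulation

**Notation.** We write $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$ for the Euclidean, operator and Frobenius norms. The rows of $X$ and $Z$ are $x_i$ and $z_i$. A dataset $\mathcal D\subset\mathbb R^{n\times d_0}$ is a finite set with labels $y(X)$, at least two of them distinct. Its Frobenius diameter is $D$. Half the least distance between differently labelled points is $r^*$. For a function $f$ on $\mathcal D$ and a pair $X,X'$, we put $\Delta f=f(X)-f(X')$.

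We use the theorem of Kirszbraun (1934): a 1-Lipschitz map from a subset of a Euclidean space to a Euclidean space has a 1-Lipschitz extension to the whole space.

**Norm-Controlled Transformers.** A residual attention layer with $h$ heads is

$$
Z\mapsto Z+\sum_{l=1}^hP_l(Z)ZV_l,\qquad P_l(Z)=\operatorname{softmax}(ZA_lZ^{\mathsf T}),
$$

where $A_l=W_l^Q(W_l^K)^{\mathsf T}/\sqrt{d/h}$ and $V_l=W_l^VW_l^O$. Let $W^V$ and $W^O$ be the concatenated value and output matrices. A *$(\beta,B)$-transformer of depth $L$* consists of the following parts.

1. Tokenwise layers $Z\mapsto(g_i(z_i))_i$, in any number and of any width. In each layer the $g_i$ share a Lipschitz bound $c>0$.
2. Interleaved with these, $L$ residual attention layers with $\|A_l\|\le\beta$ and $\|W^V\|\|W^O\|\le B$. Each is directly preceded by the projection of every token onto the unit ball.
3. Mean pooling, normalized as the 1-Lipschitz map $Z\mapsto n^{-1/2}\sum_iz_i$, followed by a Lipschitz map to the logits.

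The projection and the norm constraints follow Section 5.2 of Havens et al. (2024). Throughout,

$$\kappa=Be^{2\beta}.$$

**The LoFAST Certificate.** Let $Z$ be the clean input of an attention layer. Define the linear map

$$\mathcal M_Z\Gamma=\Gamma+\sum_lP_l(Z)\Gamma V_l.$$

Its norm $\zeta(Z)=\|\mathcal M_Z\|$ is the key sensitivity metric of Havens et al. Let $\mu_l(Z)$ be the norm of the map $\Gamma\mapsto\Gamma A_lZ^{\mathsf T}+ZA_l\Gamma^{\mathsf T}$. Both operator norms are taken with respect to $\|\cdot\|_F$. Their Theorem 1 states that the ball of radius $\rho$ about $Z$ is mapped into the ball of radius $(\zeta+\chi)\rho$ about its image, where

$$
\chi=\sum_l\big(\mu_l(Z)+\rho\|A_l\|\big)\big(\|ZV_l\|+\rho\|V_l\|\big).\tag{1}
$$

This is the tighter of their two bounds. Every other layer multiplies the radius by its Lipschitz bound. Starting from radius $\epsilon$ at $X$, we obtain an output radius $\rho(X)$.

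**Proposition 1** (Havens et al., 2024, after Tsuzuku et al., 2018). *If the logit of $y(X)$ exceeds every other logit by more than $\sqrt2\rho(X)$, the prediction is $y(X)$ on the ball of radius $\epsilon$ about $X$.*

A network is *certified at radius $\epsilon$* if this margin condition holds at every $X\in\mathcal D$. This forces $\epsilon<r^*\le D/2$.

All attention logits lie in $[-\beta,\beta]$, so all attention weights are at most $e^{2\beta}/n$. The $i$-th diagonal block of $\mathcal M_Z$ is $I+\sum_lP_l(Z)_{ii}V_l$. Hence

$$\zeta(Z)\ge1-\kappa/n.\tag{2}$$

**Problem Statement.** Determine $L^*(\epsilon)$, the least depth of a $(\beta,B)$-transformer that is certified at radius $\epsilon$ on $\mathcal D$.

## 4. A Semidefinite Characterization of Certified Depth

Fix $T\ge1$. Choose vectors $v_i(X)$ in a Euclidean space, for $i\le n$ and $X\in\mathcal D$, and put $\bar v=\frac1n\sum_iv_i$. Define

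$$
\begin{aligned}
R_T=\max\ &\ \tfrac12\min_{y(X)\ne y(X')}|\Delta\bar v|\\
\text{subject to}\ &\ |\Delta v_i|^2\le\frac{n}{T^2}|\Delta x_i|^2+\Big(1-\frac1{T^2}\Big)|\Delta\bar v|^2\quad\text{for all }i,X,X'.
\end{aligned}\tag{3}
$$

After squaring the objective, this is a semidefinite program in the Gram matrix of the $n|\mathcal D|$ vectors.

The constraint says that $v_i$ is a 1-Lipschitz function of a scaled copy of token $i$ and a slightly damped copy of the mean $\bar v$. At $T=1$ there is no feedback, and (3) describes networks without attention. A larger $T$ permits stronger feedback.

**Lemma 1.** *$R_T$ is nondecreasing in $T$, and $r^*/\sqrt{1+n/T^2}\le R_T\le r^*$.*

All proofs are in the appendix.

**From Solutions to Networks.** Iterating the feedback in (3) directly takes on the order of $T^2$ rounds. A residual connection lets each token keep its deviation from the mean, which reduces this to order $T$.

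**Lemma 2.** *Let $0<B\le1$, $T\ge1$ and $0<\eta<1$. There is a $(0,B)$-transformer of depth*

$$L=\Big\lceil\frac{3T}{B}\log\frac{D}{\eta R_T}\Big\rceil$$

*that is certified at every radius below $(1-\eta)R_T$. It has one head per layer and $W^Q=0$. After an affine embedding with positional encodings, its tokenwise maps are 1-Lipschitz and shared by all positions.*

**Freezing the Attention Maps.** The converse must handle attention maps that change with the input. LoFAST charges for this change at softmax Lipschitz constant $1$, while the true constant here is at most $e^{2\beta}/n$. We show that this charge pays for freezing all the maps, with an error that does not grow with depth.

The network *frozen at $X_0$* replaces the $k$-th attention layer by the linear map $\mathcal M_k=\mathcal M_Z$, where $Z$ is that layer's clean input on $X_0$. Put $\zeta_k=\|\mathcal M_k\|$. Let $c_*$ be the product of the Lipschitz bounds of all other layers.

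**Lemma 3.** *Let $n\ge2\kappa$, and let a $(\beta,B)$-transformer be certified at radius $\epsilon$. Suppose that*

$$\xi:=\frac{2e^{2\beta}}{n}\Big(\frac D\epsilon\Big)^3<1.\tag{4}$$

*Then for some $X_0\in\mathcal D$, the network $\hat F$ frozen at $X_0$ satisfies*

$$|\Delta\hat F|\ge2(1-\xi)\,\epsilon\,c_*\prod_k\zeta_k\qquad\text{whenever }y(X)\ne y(X').$$

*If every attention map is the same on all inputs in $\mathcal D$, this holds with $\xi=0$ and without assumption (4).*

**Obstructions.** A *graph form* is an expression $\mathcal L(f)=\sum_{\{X,X'\}}a(X,X')|\Delta f|^2$ with nonnegative weights. A *$T$-obstruction* consists of graph forms $\mathcal L_0,\dots,\mathcal L_n$ with three properties:

- The weights of $\mathcal L_0$ are a probability distribution on differently labelled pairs.
- All weights of $\mathcal L_1,\dots,\mathcal L_n$ are positive.
- For all functions $v_1,\dots,v_n$ on $\mathcal D$,

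$$
\mathcal L_0(\bar v)\le\frac1n\sum_{i=1}^n\Big[T^2\mathcal L_i(v_i)-(T^2-1)\mathcal L_i(\bar v)\Big].\tag{5}
$$

For a function $Z:\mathcal D\to\mathbb R^{n\times d}$, define the progress measure

$$\Phi(Z)=\Big(\sum_{i=1}^n\mathcal L_i(z_i)\Big)^{1/2}.$$

We write $\Phi_0$ for its value on the input map $X\mapsto X$.

**Lemma 4.** *$R_T<\epsilon$ if and only if some $T$-obstruction has $\Phi_0<2\epsilon$.*

Each token is measured in its own graph. Tokenwise layers respect this measure, but attention carries information from one graph to another. Condition (5) forces the arithmetic and harmonic means of the $n$ graph forms to agree within a factor $1+O(T^{-2})$. This limits what attention can gain.

**Lemma 5.** *For a $T$-obstruction with $T\ge2$, the following hold.*

1. *A tokenwise layer with Lipschitz bound $c$ multiplies $\Phi$ by at most $c$.*
2. *A frozen attention layer multiplies $\Phi$ by at most $\zeta_k+3\kappa/T$.*
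3. *$\mathcal L_0\big(n^{-1/2}\sum_iz_i\big)\le\Phi(Z)^2$.*

Together these lemmas give the main result.

**Theorem 1.** *Let $\mathcal D$ be any finite labelled dataset.*

**(a)** *For $0<B\le1$, $T\ge1$ and $0<\eta<1$, a $(0,B)$-transformer of depth $\lceil(3T/B)\log(D/(\eta R_T))\rceil$ is certified at every radius below $(1-\eta)R_T$.*

**(b)** *Let $n\ge2\kappa$. If a $(\beta,B)$-transformer of depth $L$ is certified at radius $\epsilon$, then for every $T\ge2$,*

$$(1-\xi)\,\epsilon\le e^{6\kappa L/T}R_T,\qquad\xi=\frac{2e^{2\beta}}{n}\Big(\frac D\epsilon\Big)^3.$$

*If its attention maps are the same on all inputs in $\mathcal D$, the inequality holds with $\xi=0$.*

Let $T^*(\epsilon)$ be the least $T\ge2$ with $R_T\ge\epsilon$.

**Corollary 1.** *Let $0<B\le1$, $0<\eta<1$, $n\ge2\kappa$ and $0<\epsilon<r^*$. Then*

$$L^*\big((1-\eta)\epsilon\big)\le\Big\lceil\frac{3T^*(\epsilon)}{B}\log\frac{2D}{\eta\epsilon}\Big\rceil.$$

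*If also $\epsilon\ge D\,(4e^{2\beta}/(\eta n))^{1/3}$, then*

$$T^*\big((1-\eta)\epsilon\big)\le2+\frac{12e^{2\beta}}{\eta}\,B\,L^*(\epsilon).$$

When $\beta$ and $\eta$ are fixed and $\epsilon$ is a fixed fraction of $D$, the two bounds compare $1+BL^*$ with $T^*$ up to constant factors.

**Insights for Network Design.** In the range of Corollary 1, the resource that buys certified radius is the product $BL$. Halving the value norm can be offset by a constant multiple of the depth, up to the logarithm and the small loss in radius. By Lemma 1, enough depth reaches every radius below $r^*$.

Heads and query–key weights contribute little in this range. Take $\eta\le1/2$ and chain the two inequalities. Any network of depth $L$ certified at $\epsilon$ is then matched, at radius $(1-\eta)^2\epsilon$, by a single-head network with $W^Q=0$ and depth

$$O\Big(\big(B^{-1}+e^{2\beta}L/\eta\big)\log\frac{D}{\eta\epsilon}\Big).$$

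Improving the softmax constant from $1$ to $1/2$ (Nair, 2025) only doubles $\xi$ in Lemma 3, so it does not change these conclusions.

## 5. Applications

### 5.1. A Quadratic Saving on Every Dataset

A simpler way for tokens to communicate is to pool a message and send it back to all of them. A *broadcast network* with $J$ rounds starts from a constant $m_0$ and computes

$$m_k(X)=\frac1n\sum_ig_{k,i}\big(a_k\sqrt n\,x_i,\;m_{k-1}(X)\big),\qquad k=1,\dots,J.$$

Here every $g_{k,i}$ is 1-Lipschitz and $\sum_ka_k^2\le1$, so $m_J$ is 1-Lipschitz. The *radius* of the network is half the least value of $|\Delta m_J|$ over differently labelled pairs.

**Proposition 2.** *Let $T>1$ and $0<\eta<1$. A broadcast network with $J$ rounds has radius at most $(1-T^{-2})^{-J/2}R_T$. Some broadcast network with $\lceil2T^2\log(D/(\eta R_T))\rceil$ rounds has radius at least $(1-\eta)R_T$.*

So the same program governs both models, with $J\approx T^2$ in one and $BL\approx T$ in the other. Fix $\beta$, $B\le1$ and $\eta$. Any $J$-round broadcast network of radius $\epsilon$ can be converted into a transformer of depth $O(\sqrt J\log(D/\epsilon))$ certified at $(1-\eta)\epsilon$. In the range of Corollary 1, no dataset admits a larger saving, apart from logarithms and the small loss in radius.

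### 5.2. An Exact Solution for Detection

Let $u_T(X)$ be the unique $u\ge0$ with

$$u=\frac1n\sum_i\sqrt{\frac{n|x_i|^2}{T^2}+\Big(1-\frac1{T^2}\Big)u^2}.\tag{6}$$

**Proposition 3.** *Suppose $\mathcal D$ has two classes, one of which is $\{0\}$. Then $R_T=\frac12\min_{X\in\mathcal D\setminus\{0\}}u_T(X)$. For $T\ge2$ and $X\ne0$, the value $u=u_T(X)$ is determined up to absolute constants by*

$$\sum_i\min\Big\{\frac{|x_i|^2}{u^2},\ \frac{T|x_i|}{\sqrt n\,u}\Big\}\asymp1.\tag{7}$$

For signals made of $k$ unit tokens in arbitrary positions, this gives $R_T\asymp\min\{\sqrt k,\ kT/\sqrt n\}$.

The growth need not be linear. Suppose the sorted token norms of each signal are $j^{-a}$, for a fixed $a\in(1/2,5/6)$. Then $R_T\asymp(T/\sqrt n)^{2a-1}$ for $2\le T\le\sqrt n$. Here $D/R_2=o(n^{1/3})$, so Theorem 1 applies at all depths once $n$ is large. For fixed $\beta$ and $B$, the best certified radius at depth $1\le L\le\sqrt n$ is therefore $(L/\sqrt n)^{2a-1}$, up to a factor $O(\log n)$.

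## 6. Conclusion

For residual, mean-pooled, norm-controlled transformers, one semidefinite program describes the trade-off between depth and LoFAST-certified radius on each dataset, within the accuracy and range of Corollary 1. Its solutions give networks, and its dual solutions rule networks out.

We do not know whether the logarithmic gap is necessary. For input-dependent attention, the converse does not cover radii below order $Dn^{-1/3}$, so it says nothing about experiments with only a few tokens. For such attention it also does not cover certificates that solve each layer's sensitivity problem exactly. Finally, we make no claim that training finds the networks of Lemma 2.

## References

Ambainis, A. Quantum lower bounds by quantum arguments. *J. Comput. Syst. Sci.*, 2002.

Anil, C., Lucas, J., and Grosse, R. Sorting out Lipschitz function approximation. *ICML*, 2019.

Belovs, A. and Yolcu, D. One-way ticket to Las Vegas and the quantum adversary. arXiv:2301.02003, 2023.

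Belovs, A., Jeffery, S., and Yolcu, D. Taming quantum time complexity. arXiv:2311.15873, 2023.

Brau, F., Piras, G., Pintor, M., and Biggio, B. Lipschitz thinking: Ten years of certifiable-by-design robust neural networks. arXiv:2610.06252, 2026.

Castin, V., Ablin, P., and Peyré, G. How smooth is attention? *ICML*, 2024.

Choromanski, K., et al. Rethinking attention with Performers. *ICLR*, 2021.

*Depth bounds for 1-Lipschitz neural networks.* arXiv:2612.49038.

Emadi, S. M. Exact attention sensitivity and the geometry of transformer stability. arXiv:2602.18849, 2026.

Furuya, T., Murari, D., and Schönlieb, C.-B. Approximation theory for Lipschitz continuous transformers. arXiv:2602.15503, 2026.

Giselsson, P. and Boyd, S. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Trans. Autom. Control*, 2017.

Grover, L. K. A fast quantum mechanical algorithm for database search. *STOC*, 1996.

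Havens, A., Araujo, A., Zhang, H., and Hu, B. Fine-grained local sensitivity analysis of standard dot-product self-attention. *ICML*, 2024.

Hu, K., Zou, A., Wang, Z., Leino, K., and Fredrikson, M. Unlocking deterministic robustness certification on ImageNet. *NeurIPS*, 2023.

Huster, T., Chiang, C.-Y. J., and Chadha, R. Limitations of the Lipschitz constant as a defense against adversarial examples. arXiv:1807.09705, 2018.

Kim, H., Papamakarios, G., and Mnih, A. The Lipschitz constant of self-attention. *ICML*, 2021.

Kirszbraun, M. D. Über die zusammenziehende und Lipschitzsche Transformationen. *Fund. Math.*, 1934.

Leino, K. Limitations of piecewise linearity for efficient robustness certification. arXiv:2301.08842, 2023.

Linial, N., London, E., and Rabinovich, Y. The geometry of graphs and some of its algorithmic applications. *Combinatorica*, 1995.

Lions, P.-L. and Mercier, B. Splitting algorithms for the sum of two nonlinear operators. *SIAM J. Numer. Anal.*, 1979.

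Nair, P. Softmax is 1/2-Lipschitz: A tight bound across all $\ell_p$ norms. Preprint, 2025.

Newhouse, L., et al. Training transformers with enforced Lipschitz constants. arXiv:2507.13338, 2025.

Reichardt, B. Reflections for quantum query algorithms. *SODA*, 2011.

Szegedy, M. Quantum speed-up of Markov chain based algorithms. *FOCS*, 2004.

Tsuzuku, Y., Sato, I., and Sugiyama, M. Lipschitz-margin training. *NeurIPS*, 2018.

Yudin, N., Kudriashov, S., Gaponov, A., and Rakhuba, M. Pay attention to attention distribution. arXiv:2507.07814, 2025.

Zhang, B., Jiang, D., He, D., and Wang, L. Rethinking Lipschitz neural networks and certified robustness. *NeurIPS*, 2022.

## A. Detailed Derivations and Proofs

Throughout, $\gamma=\sqrt{1-T^{-2}}$.

### A.1. Proof of Lemma 1

Put $m=\bar v$ and $w_i=T(m-v_i)$, so that $\sum_iw_i=0$. The constraint in (3) is equivalent to

$$|\Delta m|^2+|\Delta w_i|^2\le n|\Delta x_i|^2+2T\langle\Delta m,\Delta w_i\rangle.\tag{8}$$

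Averaging over $i$ gives

$$|\Delta m|^2+\frac1n\sum_i|\Delta w_i|^2\le\|X-X'\|_F^2.\tag{9}$$

Hence $R_T\le r^*$. Translating each $v_i$ so that it vanishes at a fixed data point, (9) also shows that the feasible Gram matrices form a compact set. So the maximum in (3) is attained, and so is the minimum defining $T^*(\epsilon)$ whenever it is finite.

If $T'>T$, replacing $w_i$ by $(T/T')w_i$ gives a solution of (8) for $T'$. This proves monotonicity.

For the lower bound, let $X^{[i]}$ be $X$ with all rows except row $i$ set to zero. Take $v_i=c\,(\gamma X+(1-\gamma)nX^{[i]})$. Then $\bar v=cX$ and

$$|\Delta v_i|^2=\gamma^2|\Delta\bar v|^2+c^2n(1-\gamma)\big(2\gamma+(1-\gamma)n\big)|\Delta x_i|^2.$$

This is feasible if $c^{-2}\ge(2\gamma+(1-\gamma)n)/(1+\gamma)$. The choice $c^{-2}=1+n/T^2$ satisfies that condition. ∎

### A.2. Proof of Lemma 2

Take an optimal solution $(m,w_i)$ of (8). We regard complex vectors as real vectors of twice the dimension. Choose a complex number $\varphi$ with $|\varphi|=1$ and $\operatorname{Re}\varphi=B/2$, and define

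$$Y_i^+=\frac{w_i+\varphi m}{\sqrt n},\qquad Y_i^-=\frac{w_i-\bar\varphi m}{\sqrt n}.$$

**The attention step.** Let $\omega=-\varphi/\bar\varphi$, so that $|\omega|=1$ and $|\omega-1|=B$. Let $\mathcal U$ add $\omega-1$ times the token mean to every token. This is a residual attention layer with $W^Q=0$, $W^V=I$ and $\|W^O\|=B$.

The map $\mathcal U$ rotates the mean and fixes the deviations from it. It is therefore orthogonal, and LoFAST gives $\zeta=1$ and $\chi=0$. Since $\sum_iw_i=0$, we have $\mathcal UY^-=Y^+$.

**The tokenwise step.** We have

$$n|\Delta Y_i^\pm|^2=|\Delta m|^2+|\Delta w_i|^2\pm B\langle\Delta m,\Delta w_i\rangle.$$

With $\theta=(T/B+1/2)^{-1}$, inequality (8) becomes

$$|\Delta Y_i^-|^2\le\theta|\Delta x_i|^2+(1-\theta)|\Delta Y_i^+|^2.$$

By Kirszbraun's theorem there are 1-Lipschitz maps $g_i$ with

$$g_i\big(\sqrt\theta\,x_i,\ \sqrt{1-\theta}\,Y_i^+(X)\big)=Y_i^-(X)\qquad\text{for all }X\in\mathcal D.$$

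**The iteration.** Fix $X_0\in\mathcal D$. Set $Y^0=Y^+(X_0)$ and

$$Y^k=\mathcal U\Big(g_i\big(\sqrt\theta\,x_i,\sqrt{1-\theta}\,Y_i^{k-1}\big)\Big)_{i\le n}.$$

For each $X\in\mathcal D$, this iteration contracts by $\sqrt{1-\theta}$ and has fixed point $Y^+(X)$. By (9), $\|Y^0-Y^+(X)\|_F\le D$. Since $2B/(3T)\le\theta\le2/3$,

$$\|Y^L-Y^+(X)\|_F\le e^{-BL/(3T)}D\le\eta R_T.$$

Pooling $Y^+(X)$ gives $\varphi m(X)$. So the pooled values of $Y^L$ on differently labelled inputs are at least $2(1-\eta)R_T$ apart.

**Realization by 1-Lipschitz layers.** Let $\lambda_k=(1-\theta)^{(L-k)/2}$. The embedding creates $L$ copies $\lambda_k\sqrt\theta\,x_i$, for $1\le k\le L$, and a working register $\lambda_0Y_i^0$. It is 1-Lipschitz because $\sum_{k=1}^L\theta\lambda_k^2\le1$.

The $k$-th tokenwise layer takes the pair $q$ formed by the $k$-th copy and the working register. It writes $\lambda_kg_i(q/\lambda_k)$ into the register and erases that copy. This map is 1-Lipschitz. The next attention layer applies $\mathcal U$ to the register and leaves the other coordinates unchanged. Since $\lambda_{k-1}=\lambda_k\sqrt{1-\theta}$, the register then holds $\lambda_kY^k$. At the end it holds $Y^L$.

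**Shared maps and the projection.** Choose $1/2=b_0>b_1>\dots>b_L>0$ and a small $s>0$. Scale all states by $s$, and append the positional encoding $b_0e_i$ to token $i$. The embedding now has Lipschitz bound $s$.

Write $G_{k,i}$ for the $k$-th tokenwise map at position $i$. On the finitely many clean states, define one shared map by

$$(sz,\ b_{k-1}e_i)\mapsto(sG_{k,i}(z),\ b_ke_i).$$

It is 1-Lipschitz on pairs at the same position. For pairs at different positions, the squared input distance is at least $2b_{k-1}^2$, and the squared output distance is at most $2b_k^2+O(s^2)$. So for small $s$ the map is 1-Lipschitz, and Kirszbraun's theorem extends it. For small $s$, all clean tokens also lie in the unit ball, so the projections leave them unchanged.

Finally, send each pooled clean state to $\sqrt2\,s(1-\eta)R_T\,e_{y(X)}$. This map is 1-Lipschitz, and we extend it to obtain the logits. The margin is $\sqrt2\,s(1-\eta)R_T$ and the output radius is $s\epsilon$. Hence every $\epsilon<(1-\eta)R_T$ is certified. ∎

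### A.3. Proof of Lemma 3

Call the network $F$. Choose $X_0\in\mathcal D$ with the smallest output radius, and put $\rho_*=\rho(X_0)$. Then $\rho_*\ge\epsilon c_*\prod_k\zeta_k$. All radii are positive by (2).

Let $X$ and $X'$ have labels $y\ne y'$. Adding their margin conditions gives $\langle e_y-e_{y'},\Delta F\rangle>\sqrt2(\rho(X)+\rho(X'))$. Therefore

$$|\Delta F|>2\rho_*.\tag{10}$$

If the attention maps are the same on all of $\mathcal D$, then $\hat F=F$ on $\mathcal D$ and we are done. In general, it suffices to prove that $|F(X)-\hat F(X)|\le\xi\rho_*$ for each $X\in\mathcal D$.

Put $K=D/\epsilon>2$, $p=e^{2\beta}/n$ and $\nu=pK^2$. Then $\xi=2\nu K$, so $\nu<1/4$. At any stage of the network, let $Z$, $Z^0$ and $\hat Z$ be the states of $F$ on $X$, of $F$ on $X_0$, and of $\hat F$ on $X$. Let $\rho$ be the propagated radius for $X_0$. Define

$$u=\|Z-Z^0\|_F/\rho,\qquad e=\|Z-\hat Z\|_F/\rho.$$

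Initially $u\le K$ and $e=0$. Layers other than attention increase neither quantity.

Consider an attention layer, and suppose that $t=\|Z-Z^0\|_F\le K\rho$. The rows of $Z$ and $Z^0$ lie in the unit ball. On the convex set $[-\beta,\beta]^n$, the softmax Jacobian $\operatorname{diag}(\pi)-\pi\pi^{\mathsf T}$ lies between $0$ and $pI$. Hence

$$\|P_l(Z)-P_l(Z^0)\|_F\le p\,t\,\big(\mu_l(Z^0)+t\|A_l\|\big).$$

Also $\|ZV_l\|\le\|Z^0V_l\|+t\|V_l\|$. Comparing with (1), the true output at $Z$ differs from $\mathcal M_{Z^0}Z$ by

$$\Big\|\sum_l\big(P_l(Z)-P_l(Z^0)\big)ZV_l\Big\|_F\le pK^2\chi t=\nu\chi t,$$

where $\zeta$ and $\chi$ are the LoFAST quantities at $(Z^0,\rho)$.

The new radius is $(\zeta+\chi)\rho$. With $\sigma=\chi/(\zeta+\chi)$, the new values satisfy

$$u'\le u-(1-\nu)\sigma u,\qquad e'\le e+\nu\sigma u\le e+\frac{\nu}{1-\nu}(u-u').$$

Thus $u$ never increases, which justifies $t\le K\rho$ by induction. The increments of $e$ telescope, so at the output $e\le\nu K/(1-\nu)\le\xi$. Together with (10), this proves the lemma. ∎

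### A.4. Proof of Lemma 4

Suppose a $T$-obstruction has $\Phi_0<2\epsilon$. Apply (5) to an optimal solution of (3), and sum the constraints with the weights of the $\mathcal L_i$. This gives $4R_T^2\le\mathcal L_0(\bar v)\le\Phi_0^2$, so $R_T<\epsilon$.

Conversely, suppose $R_T<\epsilon$. For $\delta>0$, maximize $t$ over Gram matrices subject to $t\le|\Delta\bar v|^2$ on differently labelled pairs and

$$T^2|\Delta v_i|^2-(T^2-1)|\Delta\bar v|^2\le n|\Delta x_i|^2+\delta\qquad\text{for all }i,X,X'.$$

By the compactness in A.1, the optimal value tends to $4R_T^2$ as $\delta\downarrow0$. Fix $\delta$ for which it is below $4\epsilon^2$.

This program is strictly feasible, so strong duality holds. Let $a_0(X,X')$ and $a_i(X,X')/n$ be optimal multipliers for the two families of constraints, and let $\mathcal L_0$ and $\mathcal L_i$ be the corresponding graph forms. The Lagrangian is bounded above in $t$, which forces $\sum a_0=1$. It is bounded above on the cone of Gram matrices, which forces (5). The dual value is at least $\sum_i\mathcal L_i(x_i)$, so $\Phi_0<2\epsilon$.

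To make all weights positive, add the same small multiple $\mathcal L$ of the complete graph form to each of $\mathcal L_1,\dots,\mathcal L_n$. By convexity, the right side of (5) increases by at least $\mathcal L(\bar v)\ge0$. The strict inequality $\Phi_0<2\epsilon$ survives. ∎

### A.5. Proof of Lemma 5

**Part 1** holds pair by pair, because the weights are nonnegative.

**Part 3.** Put $u_i=\sqrt n\,z_i$, so that $\bar u$ is the pooled state. Apply (5) to $v_i=\bar u+(u_i-\bar u)/T^2$. Write $\mathcal L_i(\cdot,\cdot)$ for the associated bilinear form. The $i$-th bracket in (5) equals

$$\mathcal L_i(\bar u)+2\mathcal L_i(\bar u,u_i-\bar u)+T^{-2}\mathcal L_i(u_i-\bar u),$$

which is at most $\mathcal L_i(u_i)$. Averaging over $i$ gives $\mathcal L_0(\bar u)\le\Phi(Z)^2$.

**Part 2.** We proceed in three steps.

*Factoring the layer.* We use a feature map for the exponential kernel, as in kernel views of attention (Choromanski et al., 2021). The Taylor series gives a map $\psi$ with $\langle\psi(q),\psi(q')\rangle=e^{\langle q,q'\rangle}$.

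Factor $A_l$ into two matrices of norm at most $\sqrt\beta$. The resulting features of the tokens have norm at most $e^{\beta/2}$, and each softmax denominator is at least $ne^{-\beta}$. After rescaling, the frozen attention weights therefore take the form

$$P_{l,ij}=\frac1n\langle a_{l,i},b_{l,j}\rangle,\qquad|a_{l,i}|,\ |b_{l,j}|\le e^\beta.$$

These vectors may be taken in a finite-dimensional space. Define

$$E_jz=\big(b_{l,j}\otimes(W_l^V)^{\mathsf T}z\big)_{l\le h},\qquad C_i(u_l)_{l\le h}=\sum_l(W_l^O)^{\mathsf T}(a_{l,i}^{\mathsf T}\otimes I)u_l.$$

Then $\|E_j\|\le e^\beta\|W^V\|$ and $\|C_i\|\le e^\beta\|W^O\|$. Rescaling again, we may assume that both are at most $\sqrt\kappa$. The frozen layer is $\mathcal M_k=I+\mathcal C\mathcal E$, where

$$\mathcal EZ=n^{-1/2}\sum_jE_jz_j,\qquad(\mathcal Cu)_i=n^{-1/2}C_iu,\qquad\|\mathcal C\|,\|\mathcal E\|\le\sqrt\kappa.$$

*Comparing the graph forms.* Let $\mathcal F$ be the space of real functions on $\mathcal D$ modulo constants, with inner product $\frac1n\sum_i\mathcal L_i(\cdot,\cdot)$. Then $\mathcal L_i(f)=\langle f,Q_if\rangle$ for positive definite operators $Q_i$ whose average is $I$. Put $\Theta=\frac1n\sum_iQ_i^{-1}$. Applying (5) to $v_i=Q_i^{-1}f$ gives

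$$0\le T^2\langle f,\Theta f\rangle-(T^2-1)|\Theta f|^2\qquad\text{for all }f\in\mathcal F.$$

Hence $\Theta\preceq(1+\alpha)I$, with $\alpha=1/(T^2-1)$.

Let $G_i=Q_i^{1/2}$. For $g>0$, both $(g-1)^2$ and $(g^{-1}-1)^2$ are at most $g^2+g^{-2}-2$. Therefore

$$\frac1n\sum_i(G_i^{\pm1}-I)^2\preceq I+\Theta-2I\preceq\alpha I.\tag{11}$$

*Bounding the progress.* Regard $Z$ as an element of $\bigoplus_i\mathcal F\otimes\mathbb R^d$, and put $G=\bigoplus_iG_i\otimes I$. Then $\Phi(Z)=|GZ|$. The operators $\mathcal M_k$, $\mathcal C$ and $\mathcal E$ act as the identity on the factor $\mathcal F$, and this does not change their norms. By (11),

$$|(G-I)\mathcal Cu|^2=\frac1n\sum_i\big|((G_i-I)\otimes C_i)u\big|^2\le\frac\kappa n\sum_i\big|((G_i-I)\otimes I)u\big|^2\le\kappa\alpha|u|^2.$$

The same calculation for the adjoint of $\mathcal E$ gives $\|\mathcal E(G^{-1}-I)\|\le\sqrt{\kappa\alpha}$. Consequently

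$$\|G\mathcal M_kG^{-1}-\mathcal M_k\|=\|G\mathcal C\,\mathcal EG^{-1}-\mathcal C\mathcal E\|\le\kappa(2\sqrt\alpha+\alpha)\le\frac{3\kappa}{T},$$

where the last step uses $T\ge2$. Thus $\Phi(\mathcal M_kZ)\le(\zeta_k+3\kappa/T)\Phi(Z)$. ∎

### A.6. Proof of Theorem 1 and Corollary 1

Part (a) is Lemma 2. For part (b) we may assume $\xi<1$. Take $\hat F$ from Lemma 3. For any $\epsilon'>R_T$, Lemma 4 gives a $T$-obstruction with $\Phi_0<2\epsilon'$. The weights of $\mathcal L_0$ are a probability distribution on differently labelled pairs, so Lemmas 3 and 5 give

$$2(1-\xi)\,\epsilon\,c_*\prod_k\zeta_k\ \le\ \mathcal L_0(\hat F)^{1/2}\ \le\ 2\epsilon'c_*\prod_k\Big(\zeta_k+\frac{3\kappa}T\Big).$$

By (2), each $\zeta_k\ge1/2$. Hence $(1-\xi)\epsilon\le(1+6\kappa/T)^L\epsilon'$. Letting $\epsilon'\downarrow R_T$ proves (b).

For the first inequality of Corollary 1, apply (a) with $T=T^*(\epsilon)$ and with $\eta/2$ in place of $\eta$. For the second, the assumption gives $\xi\le\eta/2$. Apply (b) with $T=2+12\kappa L^*(\epsilon)/\eta$ to obtain

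$$R_T\ge(1-\eta/2)e^{-\eta/2}\epsilon\ge(1-\eta)\epsilon.\qquad∎$$

### A.7. Proof of Proposition 2

Given a broadcast network, let $v_i^k=g_{k,i}(a_k\sqrt n\,x_i,m_{k-1})$ for $k\le J$. For $k>J$, put $a_k=0$ and $v_i^k=m_k=m_J$. For every $k\ge1$,

$$|\Delta v_i^k|^2\le a_k^2n|\Delta x_i|^2+|\Delta m_{k-1}|^2.$$

Define $v_i=T^{-1}\bigoplus_{k\ge1}\gamma^{k-1}v_i^k$. These finitely many vectors span a Euclidean space. Sum the displayed inequalities with weights $T^{-2}\gamma^{2k-2}$, and use $\Delta m_0=0$ and $\sum_ka_k^2\le1$. This shows that $v$ is feasible for (3). Moreover,

$$|\Delta\bar v|^2\ge T^{-2}\sum_{k\ge J}\gamma^{2k-2}|\Delta m_J|^2\ge\gamma^{2J}|\Delta m_J|^2,$$

which proves the first claim.

Conversely, take an optimal $v$. Kirszbraun's theorem gives 1-Lipschitz maps with $g_i(\sqrt n\,x_i/T,\gamma\bar v)=v_i$ on $\mathcal D$. The iteration

$$m\mapsto\frac1n\sum_ig_i(\sqrt n\,x_i/T,\ \gamma m)$$

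contracts by $\gamma$ and has fixed point $\bar v(X)$. Start it from $\bar v(X_0)$ for a fixed $X_0\in\mathcal D$. By (9), its error after $J$ rounds is at most $\gamma^JD\le e^{-J/(2T^2)}D\le\eta R_T$.

Scaling the $k$-th iterate by $\gamma^{J-k}$, as in A.2, turns the iteration into a broadcast network with $a_k=\gamma^{J-k}/T$. These weights satisfy $\sum_ka_k^2\le1$. ∎

### A.8. Proof of Proposition 3

The right side of (6) is a nondecreasing $\gamma$-contraction in $u$, so it has a unique fixed point. For a feasible $v$ and the pair $(X,0)$,

$$|\Delta\bar v|\le\frac1n\sum_i|\Delta v_i|\le\frac1n\sum_i\sqrt{n|x_i|^2/T^2+\gamma^2|\Delta\bar v|^2}.$$

Iterating this inequality gives $|\Delta\bar v|\le u_T(X)$.

For the reverse bound, take the scalars $v_i(X)=\sqrt{n|x_i|^2/T^2+\gamma^2u_T(X)^2}$. Their mean is $u_T(X)$, which vanishes at $X=0$. Each $v_i$ is the Euclidean norm of $(\sqrt n\,x_i/T,\gamma\bar v)$, so $v$ is feasible.

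Finally, put $q_i=n|x_i|^2/(T^2u^2)$. Equation (6) reads

$$\frac1n\sum_i\big(\sqrt{\gamma^2+q_i}-\gamma\big)=1-\gamma.$$

For $T\ge2$ we have $\sqrt{\gamma^2+q}-\gamma\asymp\min\{q,\sqrt q\}$ and $1-\gamma\asymp T^{-2}$. This gives (7). Multiplying $u$ by $t\ge1$ divides the left side of (7) by a factor between $t$ and $t^2$, so (7) determines $u$ up to constants.

For the profile $j^{-a}$, substitute $u=N^{1/2-a}$ with $N=n/T^2$. The terms of (7) with $j\le N$ sum to $N^{a-1}\sum_{j\le N}j^{-a}\asymp1$. The remaining terms sum to $N^{2a-1}\sum_{j>N}j^{-2a}=O(1)$. This gives the rate stated in Section 5.2. ∎
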